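# Stochastic and Adversarial Semi-bandits: One Algorithm That Is Order-Optimal on Every Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an anytime semi-bandit algorithm whose problem-dependent constants are optimal up to universal factors, on every action set and in both regimes at once. If regret $C\sqrt T$ is attainable against an adversary, even with a separate learner for each horizon, our regret is at most $10C\sqrt T$. In the stochastically constrained regime our regret is logarithmic. The regret added there by doubling the horizon is asymptotically at most 48 times what any learner with sublinear adversarial regret must pay when the gaps are reduced by a universal factor. Our bounds imply the main theorem of Zimmert, Luo and Wei (2019). On explicit action sets with $d$ arms, they improve its stochastic constant by a factor of order $d$ and its adversarial constant by a factor of order $\sqrt{\log d}$. The algorithm uses the value of a discounted Bayesian game as its regularizer, and is not computationally efficient.

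## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly picks a subset of $d$ arms from a family $\mathcal X$, and pays and observes the losses of those arms. Regret over $T$ rounds grows like $\sqrt T$ against an adversary and like $\log T$ in a stochastic environment. Zimmert, Luo and Wei (2019), henceforth ZLW, showed that one algorithm achieves both $O(C_{adv}\sqrt T)$ and $O(C_{sto}\log T+C_{add})$.

Their constants are optimal in the worst case over action sets, and for the hypercube and $m$-sets. They asked whether a best-of-both-worlds algorithm can be optimal instance by instance, in either regime. We study this question in their model, where an instance is an action set together with, in the stochastic case, a vector of gaps. Our contributions are as follows.

1. We define a parameter-free Follow-the-Regularized-Leader (FTRL) algorithm whose regularizer solves a Bellman equation (Section 2.1).
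2. On every action set, its adversarial constant is within a factor 10 of the best possible. It also satisfies both bounds of ZLW, for all values of their tuning parameter simultaneously (Theorem 1).
3. For every action set and gap vector, we prove a matching lower bound on the stochastic regret per doubling of the horizon. It applies to every learner with sublinear adversarial regret (Theorem 2).
4. We exhibit action sets on which each leading constant of ZLW is suboptimal by an unbounded factor (Sections 3.2 and 3.3).

The main observation is that discounting makes the value of the game *self-bounding*. When this value is used as a regularizer, the stability cost of a round is controlled by the regularizer itself. For Tsallis entropy and its hybrid variants, this property comes from a Hessian calculation. Here it follows from the Bellman equation, which also supplies the adversary for the lower bounds.

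### 1.1 Related work

**Semi-bandits.** For actions of at most $m$ arms and smallest gap $\Delta_{\min}$, the worst-case rates are $\sqrt{mdT}$ (Audibert et al., 2014) and $md\log T/\Delta_{\min}$ (Kveton et al., 2015). Work after ZLW added data-dependent bounds and corruption robustness (Ito, 2021), variance adaptivity (Tsuchiya et al., 2023) and baseline protection (Hu et al., 2026). There are also perturbation-based algorithms for $m$-sets and matroids (Chen et al., 2026; Chen and Honda, 2026). To our knowledge, none of these methods is known to be within a constant factor of optimal on every action set.

**Best-of-both-worlds.** This line began with Bubeck and Slivkins (2012). We use the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021). Dann et al. (2023) give a reduction for stable base algorithms, with stochastic bounds in terms of $\Delta_{\min}$. For linear bandits, Lee et al. (2021) and Zhao and Tan (2026) attain the optimal i.i.d. constant up to factors $\log(T|\mathcal X|)$ and $\log|\mathcal X|$, respectively. Our lower bound changes the environment after a stochastic prefix, as in Auer and Chiang (2016). Our stochastic constant is related to the price of favoring one action, studied by Lattimore (2015).

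**Value functions as regularizers.** Near-optimal regularizers exist under full information (Srebro et al., 2011; Gatmiry et al., 2024). Under partial feedback, we build on the information ratio (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019) and its duality with exploration by optimization (Lattimore and György, 2021). Tsuchiya et al. (2024) apply the latter method to best-of-both-worlds problems with explicit regularizers. The recursion on posteriors and its dual come from repeated games with incomplete information (Aumann and Maschler, 1995; De Meyer, 1996).

## 2 Problem Setting and Algorithm

Fix $\mathcal X\subset\{0,1\}^d$ with $|\mathcal X|\ge2$, and identify actions with sets of arms. In round $t$ the learner draws $X_t\in\mathcal X$. The environment picks $\ell_t\in[-1,1]^d$ using the past and its own randomness, without seeing this draw. The learner observes the coordinatewise product $X_t\circ\ell_t$. The pseudo-regret is
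$$\overline{\mathrm{Reg}}_T=\max_{x\in\mathcal X}\mathbb E\sum_{t=1}^T\langle X_t-x,\ell_t\rangle .$$

The *adversarial* case imposes no further restriction. Let $\mathcal R_T$ be its minimax pseudo-regret, over learners that know $\mathcal X$ and $T$.

Let $\mathcal F_t$ contain everything the learner has observed or drawn through round $t$, and put $\mu_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$. An environment is *stochastic*, with optimal action $x^*$ and positive gaps $\Delta=(\Delta_x)_{x\ne x^*}$, if almost surely every $\mu_t$ lies in
$$\Theta(\Delta)=\{\mu\in[-1,1]^d:\ \langle x-x^*,\mu\rangle\ge\Delta_x\text{ for all }x\ne x^*\}.$$
This is the stochastically constrained model of ZLW, with the gap condition read conditionally on the past, as the self-bounding argument requires. It includes i.i.d. losses with a unique optimal action. We assume $\Theta(\Delta)\neq\emptyset$.

**Notations.** Let $\mathcal P$ be the simplex over $\mathcal X$, and let $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$. For $\alpha\in[0,\infty)^{\mathcal X}$ write $\bar\alpha=\sum_x\alpha_xx$. Set $\beta_n=1-1/n$.

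### 2.1 Our algorithm

An *experiment* $Q$ assigns to each $x\in\mathcal X$ a distribution $Q_x$ on $\{-1,1\}^d$. Given $\pi\in\mathcal P$ and $Q$, draw a comparator $Y\sim\pi$ and a loss $z\sim Q_Y$. For an action $a$, let $\pi^a$ be the posterior of $Y$ given $a\circ z$. Define the regret of $a$, and its information as measured by $V:\mathcal P\to\mathbb R$, by
$$\rho(a)=\mathbb E\langle a-Y,z\rangle,\qquad I_V(a)=V(\pi)-\mathbb EV(\pi^a).$$
If $V$ is concave, then $I_V\ge0$. Our regularizers are the solutions $U_1,U_2,\dots$ of
$$U_n(\pi)=\max_Q\min_{a\in\mathcal X}\big\{\rho(a)+\beta_n\,\mathbb EU_n(\pi^a)\big\}.\tag{1}$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** *Equation (1) has a unique continuous solution $U_n$. It is concave and nonnegative, and $U_{n+1}\le(1+1/n)U_n$. It is the smallest continuous $V$ such that, for every $\pi$ and $Q$, some action $a$ satisfies*
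$$\rho(a)\le\beta_nI_V(a)+V(\pi)/n.\tag{2}$$

**Lemma 2.** *Suppose $b\in\mathbb R^{\mathcal X}$ satisfies $\langle\pi,b\rangle\ge U_n(\pi)$ for all $\pi\in\mathcal P$. Then there are $q\in\mathcal P$ and vectors $b^{a,o}\in\mathbb R^{\mathcal X}$, indexed by actions $a$ and observations $o=a\circ z$, such that*
$$\langle\pi,b^{a,o}\rangle\ge\beta_nU_n(\pi)\qquad\text{for all }\pi,a,o,\tag{3}$$
$$\sum_aq_a\big(\langle a-x,z\rangle+b^{a,a\circ z}_x\big)\le b_x\qquad\text{for all }x\in\mathcal X,\ z\in\{-1,1\}^d.\tag{4}$$

> **Algorithm 1: FTRL with the discounted value as regularizer**
>
> Set $\hat R_0=0\in\mathbb R^{\mathcal X}$. For $t=1,2,\dots$:
>
> 1. Let $\pi_t$ maximize $\langle\pi,\hat R_{t-1}\rangle+tU_t(\pi)$ over $\mathcal P$, and let $\Phi_t$ be the maximum.
> 2. Apply Lemma 2 with $n=t$ and $b=(\Phi_t\mathbf 1-\hat R_{t-1})/t$ to obtain $q_t$ and $(b^{a,o})$.
> 3. Play $X_t\sim q_t$. Independently round each observed $\ell_{ti}$ to $z_{ti}\in\{-1,1\}$ with mean $\ell_{ti}$.
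> 4. Set $\hat R_t=\Phi_t\mathbf 1-t\,b^{X_t,X_t\circ z_t}$.

**Intuition behind the regularizer.** $U_n(\pi)$ is the value of a Bayesian regret game with expected length $n$ and comparator drawn from $\pi$. By (2), regret is paid for by information, up to a remainder $U_n(\pi)/n$. This remainder vanishes as $\pi$ concentrates on one action. The vector $\hat R_t$ overestimates, in expectation, the regret against each action, with round $s$ given weight $s$. These weights let us control late rounds separately from early ones.

## 3 Main Results

We state the general bounds first, and then evaluate them on specific action sets.

### 3.1 Arbitrary action set

Define
$$C^\star_{adv}=\sup_T\frac{\mathcal R_T}{\sqrt T},\qquad K_n(\Delta)=\max_{\pi\in\mathcal P,\ \mu\in\Theta(\Delta)}\big\{7U_n(\pi)-n\langle\bar\pi-x^*,\mu\rangle\big\},\qquad C^\star_{sto}=\limsup_{n\to\infty}K_n(\Delta).$$
Taking $\pi$ concentrated on $x^*$ shows that $K_n\ge0$.

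The constants of ZLW depend on a parameter $\gamma\in(0,1]$. With
$$f(p)=\sum_{i\notin x^*}\sqrt{p_i},\qquad g(p)=\sum_{i\in x^*}(1-p_i)\big(\gamma^{-1}-\gamma\log(1-p_i)\big),\qquad r(\alpha)=\sum_{x\ne x^*}\alpha_x\Delta_x,$$
they are
$$C_{adv}=\max_{\pi\in\mathcal P}(f+g)(\bar\pi),\qquad C_{sto}=\max_{\alpha\ge0}\{f(\bar\alpha)-r(\alpha)\},\qquad C_{add}=\sum_{t\ge1}\max_{\pi\in\mathcal P}\Big\{\frac{100}{\sqrt t}g(\bar\pi)-r(\pi)\Big\}.$$
In the adversarial case, $x^*$ denotes the best comparator.

**Theorem 1.** *For every $\mathcal X$ and $T$, Algorithm 1 satisfies*
$$\overline{\mathrm{Reg}}_T\le5\sum_{t=1}^T\frac{\mathcal R_t}{t}\le10\,C^\star_{adv}\sqrt T$$
*in the adversarial case. In the stochastic case it satisfies*
$$\overline{\mathrm{Reg}}_T\le\sum_{t=1}^T\frac{K_t(\Delta)}t\le(C^\star_{sto}+o(1))\log T,\qquad \overline{\mathrm{Reg}}_{2T}-\overline{\mathrm{Reg}}_T\le2C^\star_{sto}+o(1).$$
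*Moreover, for every $\gamma\in(0,1]$, its regret is at most $48\,C_{adv}\sqrt T$ in the adversarial case and at most $7200\,C_{sto}(1+\log T)+C_{add}$ in the stochastic case.*

No learner can guarantee $C\sqrt T$ for all $T$ with $C<C^\star_{adv}$, so the adversarial constant is optimal up to the factor 10. For the stochastic lower bound, call an anytime learner *robust* if its worst-case adversarial pseudo-regret is $o(T)$.

**Theorem 2.** *Fix $\mathcal X,x^*,\Delta$ and let $\Lambda=\lceil192d/\Delta_{\min}\rceil$.*

*(a) There is a stochastic environment with gaps $\Delta/192$ in which every robust learner has*
$$\limsup_{T\to\infty}\big(\overline{\mathrm{Reg}}_{2T}-\overline{\mathrm{Reg}}_T\big)\ge C^\star_{sto}/24.$$

*(b) There are two stochastic environments with gaps $\Delta/192$ such that, for every robust learner, the larger of its two regrets at time $T$ is at least*
$$\frac1{48(1+\log\Lambda)}\sum_{t=1}^T\frac{K_t(\Delta)}t-o(\log T).$$

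Suppose some robust learner, possibly designed with knowledge of $x^*$ and $\Delta$, asymptotically pays at most $C$ per doubling whenever the gaps are $\Delta/192$. Then, at gaps $\Delta$, Algorithm 1 asymptotically pays at most $48C$ per doubling and has regret at most $(24C+o(1))\log T$. For guarantees that scale inversely with the gaps, the rescaling costs only another constant factor.

The constant-factor match concerns regret per doubling. For cumulative regret, part (b) leaves a factor $O(\log\Lambda)$. Both parts take the worst environment with the given gaps, so they do not address the optimal constant for one fixed i.i.d. distribution (Combes et al., 2017).

### 3.2 Special case: action sets with probes

A large action can sometimes be evaluated cheaply by sampling a few of its arms. The constants of ZLW do not reflect this.

**Theorem 3.** *Let $k\ge2$.*

*(a) Let $A$ and $B$ be disjoint sets of $40$ and $k$ arms. Let $\mathcal X$ consist of $A$, $B$ and the singletons in $B$. Let $\Delta$ be the gaps induced by mean losses $-1/2$ on $A$ and $1/2$ on $B$. Then $C_{sto}=\Omega(d)$, whereas $C^\star_{sto}=O(1)$.*

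*(b) Arrange $d=k^3$ arms in $k$ rows of $k^2$ arms. Let an action be one full row together with at most $k$ other arms. Then $C_{adv}=\Omega(d^{5/6})$, whereas Algorithm 1 has adversarial regret $O(d^{2/3}\sqrt{T\log d})$ for all $T\le d^{2/3}$.*

*Proof.* Part (a) is proved in Appendix B.1. For (b), the uniform mixture of the rows gives $C_{adv}\ge(k^3-k^2-k)/\sqrt k$.

To bound $\mathcal R_t$, choose the row by Hedge and add one uniformly random arm from each row. Multiplying that arm's loss by $k^2$ gives an unbiased estimate of the row's loss, with values in $[-k^2,k^2]$. The extra arms of the learner and the comparator contribute at most $2k$ per round. The standard bound for Hedge therefore gives
$$\mathcal R_t\le k^2\sqrt{2t\log k}+2kt.$$
Substitute this into the first bound of Theorem 1. ∎

In (a), every arm of $B$ lies in an action with gap $20.5$. Any bound that sums the inverse smallest gaps of the suboptimal arms is therefore also $\Omega(d\log T)$.

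### 3.3 Special case: a multiscale code

The next example improves the adversarial bound at all horizons. Let $L\ge2$ and $N=4^L$, and represent elements of the field $\mathbb F_N$ by $2L$ bits. For a polynomial $h$ of degree at most 3 over $\mathbb F_N$, let $h_j(x)$ be the first $2j$ bits of $h(x)$.

The arms are the tuples $(h,j,\xi,c)$ with $1\le j\le L$, $\xi\in\{0,1\}^{2j}$ and $1\le c\le2^{L-j}$. We call $j$ the *level* of the arm. Each $x\in\mathbb F_N$ defines an action, consisting of the arms with $\xi=h_j(x)$. Put $M=N^42^L$. Then $d=\sum_jM2^j$, so $\log d=\Theta(L)$.

**Theorem 4.** *On this action set $C_{adv}=\Omega(ML)$, whereas for all $T$ Algorithm 1 has adversarial regret*
$$O\big(M\sqrt{LT}\big)=O\big(C_{adv}\sqrt{T/\log d}\big).$$

The proof is in Appendix B.2.

## 4 Proof of Theorem 1

We first bound the regret in terms of $U_t$, and then bound $U_t$ in two ways. Write $\bar U_t=\mathbb EU_t(\pi_t)$ and $\mathrm{reg}_t(x)=\mathbb E\langle X_t-x,\ell_t\rangle$.

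**Lemma 3.** *In every environment, and for all $x$, $t$ and $T$, Algorithm 1 satisfies*
$$S_T(x):=\sum_{t=1}^Tt\,\mathrm{reg}_t(x)\le3\sum_{t=1}^T\bar U_t,\qquad\|\bar q_t-\bar\pi_t\|_1\le\frac{U_t(\pi_t)}t.$$

*Proof.* Imagine that the unobserved losses are also rounded. Given $\mathcal F_{t-1}$, the vector $z_t$ is independent of $X_t$ and has mean $\mu_t$. Since $\hat R_t-\hat R_{t-1}=t(b-b^{X_t,X_t\circ z_t})$, inequality (4) gives $S_T(x)\le\mathbb E\hat R_{T,x}$.

By (3), for all $\pi$,
$$\langle\pi,\hat R_t\rangle\le\Phi_t-(t-1)U_t(\pi).$$
In particular, $\hat R_{T,x}\le\Phi_T$. Lemma 1 gives $(t-1)U_t\ge\frac{t(t-1)}{t+1}U_{t+1}\ge(t-2)U_{t+1}$. Taking $\pi=\pi_{t+1}$ therefore yields
$$\Phi_{t+1}\le\Phi_t+3U_{t+1}(\pi_{t+1}).$$
Since $\Phi_1=U_1(\pi_1)$, the first claim follows.

For the second claim, average (4) over $x\sim\pi_t$. Using (3) and $\langle\pi_t,b\rangle=U_t(\pi_t)$, we get
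$$\langle\bar q_t-\bar\pi_t,z\rangle+\beta_tU_t(\pi_t)\le U_t(\pi_t)$$
for every $z\in\{-1,1\}^d$. ∎

Equation (1) also defines an adversary. Fix $n$, a maximizing experiment $Q(\lambda)$ for each $\lambda\in\mathcal P$, and a prior $\lambda_0$. Given a comparator $y$ in the support of $\lambda_0$, the *Bayesian adversary* draws $z_s\sim Q(\lambda_{s-1})_y$ in step $s$. It then computes $\lambda_s$ from $\lambda_{s-1}$ and $(X_s,X_s\circ z_s)$ by Bayes' rule. If the comparator is $Y\sim\lambda_0$, then $\lambda_s$ is the learner's posterior for $Y$, and hence is a martingale.

**Lemma 4.** *Under $(\lambda,Q(\lambda))$, every action has $\rho(a)\ge0$. If $Y\sim\lambda_0$, then for any learner and any stopping time $\sigma\le n$ of its filtration,*
$$\mathbb E\sum_{s=1}^\sigma\langle X_s-Y,z_s\rangle\ge(1-e^{-1})U_n(\lambda_0)-\Pr(\sigma<n)\max U_n .$$
*In particular, $\max U_n\le1.6\,\mathcal R_n$.*

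*Proof.* By (1), concavity and nonnegativity, every $a$ satisfies
$$\rho(a)\ge U_n(\lambda)-\beta_n\mathbb EU_n(\lambda^a)\ge0.$$
Multiplying step $s$ by $\beta_n^{s-1}$ thus cannot increase the expected sum. Telescoping gives the lower bound $U_n(\lambda_0)-\mathbb E[\beta_n^\sigma U_n(\lambda_\sigma)]$. Split the last expectation according to whether $\sigma=n$, and use $\beta_n^n\le e^{-1}$ and $\mathbb EU_n(\lambda_\sigma)\le U_n(\lambda_0)$.

For $\sigma=n$, the left side is an average of expected regrets against fixed comparators. It is therefore at most the learner's worst-case pseudo-regret, which gives the last claim. ∎

The second bound is explicit, and is proved in Appendix A.

**Lemma 5.** *For all $n$, $\pi$, $x^*\in\mathcal X$ and $\gamma\in(0,1]$,*
$$U_n(\pi)\le8\sqrt n\,\min\big\{(f+g)(\bar\pi),\ d\sqrt{1-\pi_{x^*}}\big\}.$$

*Proof of Theorem 1.* Summation by parts gives
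$$\sum_{t\le T}\mathrm{reg}_t(x)=\frac{S_T(x)}T+\sum_{s<T}\frac{S_s(x)}{s(s+1)}.$$
The coefficients are nonnegative. Hence, for any sequence $(c_t)$,
$$S_s(x)\le\sum_{t\le s}c_t\ \text{ for all }s\le T\quad\Longrightarrow\quad\sum_{t\le T}\mathrm{reg}_t(x)\le\sum_{t\le T}\frac{c_t}t.\tag{5}$$
Lemma 3 now gives
$$\overline{\mathrm{Reg}}_T\le3\sum_{t\le T}\bar U_t/t.\tag{6}$$
All the adversarial bounds follow from (6), Lemmas 4 and 5, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

In the stochastic case, the second part of Lemma 3 gives
$$t\,\mathrm{reg}_t(x^*)=t\,\mathbb E\langle\bar q_t-x^*,\mu_t\rangle\ge t\,\mathbb E\langle\bar\pi_t-x^*,\mu_t\rangle-\bar U_t.\tag{7}$$
Write $S_T=2S_T-S_T$. Apply Lemma 3 to the first term and (7) to the second:
$$S_T(x^*)\le\sum_{t\le T}\mathbb E\big[7U_t(\pi_t)-t\langle\bar\pi_t-x^*,\mu_t\rangle\big]\le\sum_{t\le T}K_t(\Delta).$$
The cumulative bound follows from (5). Since every $\mathrm{reg}_t(x^*)$ is nonnegative,
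$$\overline{\mathrm{Reg}}_{2T}-\overline{\mathrm{Reg}}_T\le S_{2T}(x^*)/T\le2C^\star_{sto}+o(1).$$

Finally, Lemma 5 and $\langle\bar\pi-x^*,\mu\rangle\ge r(\pi)$ imply
$$\frac{K_t(\Delta)}t\le\max_{\alpha\ge0}\Big\{\frac{56}{\sqrt t}f(\bar\alpha)-0.44\,r(\alpha)\Big\}+0.56\max_{\pi\in\mathcal P}\Big\{\frac{100}{\sqrt t}g(\bar\pi)-r(\pi)\Big\}.$$
Rescaling $\alpha$ shows that the first term equals $56^2C_{sto}/(0.44\,t)\le7200\,C_{sto}/t$. The second terms are nonnegative and sum to at most $C_{add}$. ∎

## 5 Proof of Theorem 2

We insert the Bayesian adversary into widely separated windows of a stochastic environment.

**Lemma 6.** *Let $n_1,n_2,\dots$ be positive integers with $n_{j+1}\ge\Lambda n_j$. There is a stochastic environment with gaps $\Delta/192$ in which every robust learner has*
$$\overline{\mathrm{Reg}}_{2n_j}-\overline{\mathrm{Reg}}_{n_j}\ge K_{n_j}(\Delta)/24-o(1)\qquad\text{as }j\to\infty.$$

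*Proof.* Set $n_0=0$ and $\delta=\Delta_{\min}/(192d)$. Since $\Delta_{\min}\le d$, we have $\delta\le1/2$ and $\Lambda\ge192$.

**Construction.** We describe the rounds $2n_{j-1}<t\le2n_j$. Write $n=n_j$, let $(\pi,\mu)$ attain $K_n(\Delta)$, and put $\Delta^\mu_x=\langle x-x^*,\mu\rangle$. The losses are
$$\ell_t=\mu/96+z_t/2.$$
Starting in round $n+1$, generate $z_t$ by the Bayesian adversary with parameter $n$, prior $\lambda_0=\pi$ and comparator $x^*$. Run it for
$$\sigma=\min\big\{n,\ \inf\{s\ge0:\lambda_s(x^*)<1-\delta\}\big\}$$
steps. In all other rounds set $z_t=0$. Observing $X_t\circ\ell_t$ is equivalent to observing $X_t\circ z_t$.

**The environment is stochastic.** Consider an active step with posterior $\lambda$, so that $\lambda(x^*)\ge1-\delta$. By Lemma 4, every action $x$ satisfies
$$0\le\rho(x)\le\lambda(x^*)\,\big\langle x-x^*,\mathbb E[z\mid Y=x^*]\big\rangle+\delta d.$$
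The inner product is thus at least $-2\delta d=-\Delta_{\min}/96$. In every round, the conditional gap of $x\ne x^*$ is therefore at least
$$\Delta^\mu_x/96-\Delta_{\min}/192\ge\Delta_x/192.$$

**Regret against other comparators is limited.** For $y$ in the support of $\pi$, consider the environment that uses comparator $y$ in window $j$ and is unchanged before it. Let $D_y$ be the expectation, in that environment, of $\sum_t\langle X_t-y,z_t\rangle$ over this window.

For $y\ne x^*$, the expected regret against $y$ at time $2n$ in that environment is at least
$$-2dn_{j-1}-\frac{2n\Delta^\mu_y}{96}+\frac{D_y}2\ \ge\ \frac{D_y}2-\frac{3n\Delta^\mu_y}{96},$$
where we used $n_{j-1}\le n/\Lambda$. By robustness, this regret is at most $n\Delta_{\min}/96$ for all large $j$. Hence
$$D_y\le n\Delta^\mu_y/12.\tag{8}$$

**The remaining regret is against $x^*$.** Let $w=1-\pi_{x^*}$. From $K_n\ge0$ and Lemma 5,
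$$n\Delta_{\min}w\le7U_n(\pi)\le56d\sqrt{nw},$$
so $w=O(1/n)$. Now draw the comparator of window $j$ from $\pi$, independently of the earlier rounds. Then $1-\lambda_s(x^*)$ is a nonnegative martingale started at $w$, so $\Pr(\sigma<n)\le w/\delta=O(1/n)$. Since $\max U_n\le8d\sqrt n$, Lemma 4 gives
$$\sum_y\pi_yD_y\ge\tfrac7{12}U_n(\pi)-o(1).$$
Subtracting (8), weighted by $\pi_y$, yields $\pi_{x^*}D_{x^*}\ge K_n(\Delta)/12-o(1)$.

In our stochastic environment, the regret in the window is nonnegative. It is also at least $D_{x^*}/2$, because the drift $\mu/96$ favors $x^*$. It is therefore at least $\pi_{x^*}D_{x^*}/2$. ∎

*Proof of Theorem 2.* For (a), apply Lemma 6 to a sufficiently sparse sequence along which $K_{n_j}\to C^\star_{sto}$.

For (b), let $n_j$ maximize $K_n$ over $\Lambda^j\le n<\Lambda^{j+1}$, for each $j\ge0$. Then
$$\sum_{t\le T}K_t/t\le(1+\log\Lambda)\sum_{j:\Lambda^j\le T}K_{n_j}.$$
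Apply Lemma 6 separately to the even and odd indices. At most two windows in this sum end after time $T$, and Lemma 5 gives $K_n\le784d^2/\Delta_{\min}$ for all $n$. The two regrets therefore add up to at least $\frac1{24}\sum_{j:\Lambda^j\le T}K_{n_j}-o(\log T)$, which proves the claim. ∎

## 6 Conclusions

On every semi-bandit action set, one algorithm attains the optimal adversarial constant and the optimal stochastic cost per doubling, up to universal factors and a universal rescaling of the gaps. The guarantee is statistical. The regularizer solves a dynamic program in dimension $|\mathcal X|-1$, and we have no efficient method for computing it. We also do not know whether the factor $\log\Lambda$ in the cumulative lower bound can be removed.

## A Omitted Details for the Proof of Theorem 1

### A.1 Properties of the regularizer

*Proof of Lemma 1.* Let $\mathcal B_nV$ be the right side of (1) with $V$ in place of $U_n$. Extend a continuous $V$ to the nonnegative orthant by $\tilde V(v)=\|v\|_1V(v/\|v\|_1)$ and $\tilde V(0)=0$. This extension is continuous, and it is concave if $V$ is.

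Let $\nu$ be the joint law of $(Y,z)$, and put $\nu^{a,o}_x=\nu(Y=x,\ a\circ z=o)$. Then
$$\mathbb EV(\pi^a)=\sum_o\tilde V(\nu^{a,o}).$$
The objective is thus jointly continuous in $(\pi,Q)$, and $Q$ ranges over a fixed compact set. So $\mathcal B_n$ preserves continuity. It is monotone and is a $\beta_n$-contraction in the supremum norm, so it has a unique continuous fixed point.

For concave $V$, the minimum over $a$ is concave in $\nu$. Maximizing over $\nu$ with marginal $\pi$ gives a concave function of $\pi$. Taking every $Q_x$ uniform shows that $\mathcal B_n$ preserves nonnegativity. Iterating from $V=0$ proves that $U_n$ is concave and nonnegative.

Property (2) is a rearrangement of $\mathcal B_nV\le V$. It holds for $U_n$, and by monotone iteration it implies $U_n\le V$. Finally, for $V=(1+1/n)U_n$,
$$\beta_{n+1}I_V+\frac V{n+1}=I_{U_n}+\frac{U_n}n\ge\beta_nI_{U_n}+\frac{U_n}n.$$
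Thus $V$ satisfies (2) with parameter $n+1$, and $U_{n+1}\le V$. ∎

*Proof of Lemma 2.* Let $\mathcal C$ be the set of pairs $(q,h)$ with $q\in\mathcal P$, $h^{a,o}\in\mathbb R^{\mathcal X}$, and
$$\langle\pi,h^{a,o}\rangle\ge q_a\beta_nU_n(\pi)\qquad\text{for all }\pi,a,o.$$
This set is nonempty, closed and convex, and its elements satisfy $h\ge0$. For a joint law $\nu$ of $(Y,z)$, define
$$J(q,h;\nu)=\mathbb E_\nu\Big[\sum_a\big(q_a\langle a-Y,z\rangle+h^{a,a\circ z}_Y\big)-b_Y\Big].$$
This is affine in $(q,h)$ and in $\nu$, and $\nu$ ranges over a compact simplex. The minimax theorem therefore applies.

A continuous concave function on $\mathcal P$ is the infimum of its linear majorants. So, for fixed $q$, the infimum of $\langle\nu^{a,o},h^{a,o}\rangle$ is $q_a\beta_n\tilde U_n(\nu^{a,o})$. It follows that
$$\inf_{\mathcal C}\max_\nu J=\max_{\pi,Q}\Big\{\min_a\big[\rho(a)+\beta_n\mathbb EU_n(\pi^a)\big]-\langle\pi,b\rangle\Big\}=\max_\pi\{U_n(\pi)-\langle\pi,b\rangle\}\le0.$$
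The infimum is attained, because $\max_\nu J\ge\|h\|_\infty-d-\|b\|_\infty$ on $\mathcal C$. At a minimizer, set $b^{a,o}=h^{a,o}/q_a$ if $q_a>0$, and $b^{a,o}=b$ otherwise. Then (3) holds. So does (4), since the discarded terms $h^{a,o}$ are nonnegative. ∎

### A.2 An explicit upper bound

**Lemma 7.** *Let $E\subset\mathcal X$, $p=\pi(E)\in(0,1)$ and $P=\pi^a(E)$. Let $h$ be continuous and concave on $[0,1]$ and twice differentiable on $(0,1)$. Suppose $-h''\ge\kappa\ge0$ on $(0,p]$ or on $[p,1)$. Then*
$$h(p)-\mathbb Eh(P)\ge\frac\kappa8\big(\mathbb E|P-p|\big)^2.$$
*Also, $\mathbb E|P-p|\ge|\mathrm{Cov}(\mathbb 1\{Y\in E\},z_i)|$ for every $i\in a$.*

*Proof.* In the first case, $h(p)+h'(p)(P-p)-h(P)\ge\frac\kappa2(p-P)_+^2$. Take expectations, and use Jensen's inequality with $\mathbb E(p-P)_+=\frac12\mathbb E|P-p|$. The other case is symmetric. For $i\in a$, the sign $z_i$ is observed, so the covariance equals $\mathbb E[(P-p)z_i]$. ∎

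Events of probability 0 or 1 have zero covariance with $z$, and we omit the corresponding terms below. To verify (2), it suffices to verify its average over some distribution of $a$. With $c_i=\mathrm{Cov}(Y_i,z_i)$, sampling from $\pi$ gives
$$\mathbb E_{a\sim\pi}\,\rho(a)=-\sum_ic_i.\tag{9}$$

*Proof of Lemma 5.* We use a variant of the hybrid regularizer of ZLW. Define
$$\psi(u)=u\sqrt{\log(e/u)},\qquad\phi(p)=\sqrt p+\psi(1-p)-1,$$
with $\psi(0)=0$. On $[0,1]$ we have $u\le\psi(u)\le\sqrt u$. Differentiation shows that $\psi$ is increasing and that $-\psi''\ge1/(2\psi)$.

- If $p\le1/2$, then $-\phi''\ge1/(4p^{3/2})$ on $(0,p]$, and $\phi(p)\ge\sqrt p-p\ge\sqrt p/4$.
- If $p>1/2$, then $-\phi''\ge1/(2\psi(1-p))$ on $[p,1)$, and $\phi(p)=\psi(1-p)-\frac{1-p}{1+\sqrt p}\ge\psi(1-p)/4$.

In both cases Lemma 7 applies with $\kappa=1/(16p\,\phi(p))$.

For a set $S$ of arms, put $F_S(\pi)=\sum_{i\in S}\phi(\bar\pi_i)$. An action drawn from $\pi$ contains arm $i$ with probability $\bar\pi_i$. Hence
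$$\mathbb E_{a\sim\pi}I_{F_S}(a)\ge\sum_{i\in S}\frac{c_i^2}{128\,\phi(\bar\pi_i)}.$$
By Cauchy–Schwarz,
$$\sum_{i\in S}|c_i|\le\sqrt{128\,F_S(\pi)\,\mathbb E_{a\sim\pi}I_{F_S}(a)}.\tag{10}$$

Let $F=F_{\{1,\dots,d\}}$. For $n\ge2$ we have $\beta_n\ge1/2$, so (9), (10) and AM–GM show that $V=8\sqrt nF$ satisfies (2). For $n=1$, use $|c_i|\le2\bar\pi_i(1-\bar\pi_i)\le8\phi(\bar\pi_i)$ instead. Thus $U_n\le8\sqrt nF$.

Now use $\phi(p)\le\sqrt p$ for arms outside $x^*$, and $\phi(p)\le\psi(1-p)$ for arms in $x^*$. The inequality $\psi(u)\le\sqrt u$ gives $F(\pi)\le d\sqrt{1-\pi_{x^*}}$. The inequality
$$\psi(u)\le\tfrac u2\big(\gamma^{-1}+\gamma\log(e/u)\big)\le u(\gamma^{-1}-\gamma\log u)$$
gives $F(\pi)\le(f+g)(\bar\pi)$. ∎

## B Omitted Details for Sections 3.2 and 3.3

### B.1 Proof of Theorem 3(a)

Here $x^*=A$, each singleton has gap $20.5$, and $\Delta_B=20+k/2$. Taking $\alpha$ supported on the action $B$ gives $C_{sto}\ge k^2/(4\Delta_B)=\Omega(d)$.

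For the upper bound, let $n\ge8k^2$ and fix $\pi$ and $Q$. Write $w=\pi_B$, let $v$ be the total mass of the singletons, and put $u=v+w$. Define
$$H(\pi)=(nkw)^{2/3},\qquad s=H(\pi)/n\le1/2.$$
With probability $s$, play a uniformly random singleton, and otherwise sample from $\pi$. Let $\bar\rho$ and $\bar I$ denote averages under this rule. Since $\|\bar\pi\|_1\le40+kw$, equation (9) gives
$$\bar\rho\le\sum_i|c_i|+s(41+kw).$$

The rule samples from $\pi$ with probability at least $1/2$, so (10) gives
$$\sum_{i\in A}|c_i|\le16\sqrt{F_A(\pi)\bar I_{F_A}}\le6\sqrt n\,\bar I_{F_A}+12F_A(\pi)/\sqrt n.$$

For $i\in B$, put $c_i'=\mathrm{Cov}(\mathbb 1\{Y=B\},z_i)$. Then $|c_i|\le|c_i'|+2\pi_{\{i\}}$. Apply Lemma 7 to $H$ as a function of $w$, with $\kappa=\frac29(nk)^{2/3}w^{-4/3}$. This gives
$$\bar I_H\ge\frac sk\cdot\frac{(nk)^{2/3}}{36w^{4/3}}\sum_{i\in B}(c_i')^2\ge\frac1{36s}\Big(\sum_{i\in B}|c_i'|\Big)^2.$$
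Hence $\sum_{i\in B}|c_i|\le2v+3s+3\bar I_H$. Also $skw\le k^2n^{-1/3}w$. Together, these estimates show that
$$V=12\sqrt n\,F_A+44H+2nv+k^2n^{2/3}w$$
satisfies (2). Therefore $U_n\le V$.

We have $F_A\le40\psi(u)$ and $r(\pi)\ge20u+kw/2$. For large $n$, the last two terms of $V$ total at most $2nu$. Substituting $y=nkw$ gives
$$K_n\le\max_{u\in[0,1]}\big\{3360\sqrt n\,\psi(u)-6nu\big\}+\max_{y\ge0}\big\{308\,y^{2/3}-y/2\big\}.$$
The first expression is positive only when $u<\exp(1-n/560^2)$. Since $\psi(u)\le\sqrt u$, its maximum tends to zero. The second maximum is a universal constant. ∎

### B.2 Proof of Theorem 4

Each action has $M2^{-j}$ arms at level $j$, and fewer than $M$ arms in total. The values of a random polynomial of degree at most 3 are 4-wise independent. So, for a uniformly random level-$j$ arm $i$ of $x$, the events $\{i\in a\}$ for $a\ne x$ are 3-wise independent, each with probability $4^{-j}$.

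**Bounding $C_{adv}$.** Let $p$ be the mean of the uniform distribution on $\mathcal X$. A random level-$j$ arm of $x$ has $\mathbb Ep_i\le1/N+4^{-j}\le2\cdot4^{-j}$. By Jensen's inequality,
$$\sum_i\sqrt{p_i}=\frac1N\sum_x\sum_{i\in x}p_i^{-1/2}\ge\frac{ML}{\sqrt2}.$$
Removing the arms of $x^*$ leaves $C_{adv}\ge M(L/\sqrt2-1)=\Omega(ML)$.

**Bounding the one-step regret.** Fix $\pi$, $Q$ and an action $x$ with $\pi_x>0$. Define
$$\omega_a=\min(\pi_a,\pi_x),\qquad m_x=\sum_a\omega_a,\qquad W_i=\sum_{a\ni i}\omega_a,\qquad\theta_a=\sum_{i\in x\cap a}\frac1{W_i}.$$
For a random level-$j$ arm $i$ of $x$, we have $W_i\ge\pi_x$ and $\mathbb EW_i\ge\max(\pi_x,m_x4^{-j})$. Pairwise independence gives $\mathrm{Var}\,W_i\le\pi_x\mathbb EW_i$. By Chebyshev's inequality,
$$\mathbb E\frac1{W_i}\le\frac2{\mathbb EW_i}+\frac1{\pi_x}\Pr\big(W_i<\tfrac12\mathbb EW_i\big)\le\frac6{\mathbb EW_i}.$$
By 3-wise independence, these statements also hold conditionally on $i\in a$, for any fixed $a\ne x$. Therefore
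$$\theta_x\le6M\sum_j\min\Big(\frac{2^{-j}}{\pi_x},\frac{2^j}{m_x}\Big)\le\frac{24M}{\sqrt{\pi_xm_x}},\qquad\theta_a\le\sum_jM2^{-j}4^{-j}\frac{6\cdot4^j}{m_x}\le\frac{6M}{m_x}\quad(a\ne x).$$
It follows that $\sum_a\omega_a\theta_a^2\le(25M)^2/m_x$.

Put $e_{x,a}=\mathbb E|\pi^a_x-\pi_x|$ and $e_x=\sum_a\pi_ae_{x,a}^2$. Multiply the term for arm $i$ below by $1=\sum_{a\ni i}\omega_a/W_i$, and apply Lemma 7 and Cauchy–Schwarz:
$$\sum_{i\in x}\big|\mathrm{Cov}(\mathbb 1\{Y=x\},z_i)\big|\le\sum_a\omega_a\theta_ae_{x,a}\le25M\sqrt{e_x/m_x}.$$

Order the actions by increasing mass. Then $m_x$ is at least the cumulative mass up to and including $x$, so $\sum_x\pi_x/\sqrt{m_x}\le\int_0^1u^{-1/2}\,du=2$. Summing over $x$ in (9) and applying Cauchy–Schwarz again gives
$$\mathbb E_{a\sim\pi}\,\rho(a)\le25M\Big(2\sum_x\frac{e_x}{\pi_x\sqrt{m_x}}\Big)^{1/2}.\tag{11}$$

**A matching potential.** For $s\in\{1,\frac12,\frac14,\dots\}$, define
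$$G_s(\pi)=\sum_y\frac{s\pi_y}{s+\pi_y},\qquad G=\sum_s\sqrt{G_s}.$$
Since $G_s\le\min(1,Ns)$, the series converges uniformly. Thus $G$ is continuous and concave, and $G\le2L+4\le4L$. Concavity of the square root gives
$$I_G(a)\ge\sum_s\frac{I_{G_s}(a)}{2\sqrt{G_s(\pi)}}.$$

Each coordinate contributes a nonnegative amount to each $I_{G_s}(a)$. For each $x$, keep only the scale with $s/2<\pi_x\le s$. At that scale $G_s(\pi)\le2m_x$, and the function $u\mapsto su/(s+u)$ has second derivative at most $-1/(8\pi_x)$ on $(0,\pi_x]$. Lemma 7 then gives
$$\mathbb E_{a\sim\pi}I_G(a)\ge\sum_x\frac{e_x}{200\,\pi_x\sqrt{m_x}}.$$
Combining this with (11) yields $\mathbb E_{a\sim\pi}\rho(a)\le500M\sqrt{\mathbb E_{a\sim\pi}I_G(a)}$.

By AM–GM, the function
$$V=400M\big(\sqrt{n/L}\;G+\sqrt{nL}\big)$$
satisfies (2) for $n\ge2$. It also does so for $n=1$, because $\rho\le2M$. Hence $U_n\le2000M\sqrt{nL}$, and (6) completes the proof. ∎
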